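# Necessary and Sufficient Conditions for Inference on Surrogate-Derived Models under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A score learned from surrogate labels must often be evaluated against a gold outcome in a population where neither label is recorded. Shi, Liu and Zhou (2026) proved a three-sample asymptotic expansion for the true-positive rate of such a score. Their theorem requires uniformly consistent learners and smoothness along the path joining the fitted score to the true one. We obtain the same expansion for arbitrary bounded learners, with no path condition and with errors measured in any $L_q$ norm, $2\le q\le\infty$. Our rate conditions are also necessary: if they fail, no estimator has the expansion uniformly over the laws consistent with the error bounds. We then determine the minimax risk and attain it without knowing the learners' errors. Finally, we construct asymptotically exact simultaneous ROC bands, which the earlier paper left open.

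## 1 Introduction

Proxy measurements and automated annotators supply labels cheaply, while verified outcomes remain scarce. The two kinds of labels usually come from different populations, and the resulting model may be used in a third. Its accuracy there is uncertain because all three samples are finite and because the model itself is estimated.

We use the setting of Shi, Liu and Zhou (2026), hereafter SLZ. Three independent samples are indexed by $g\in\mathcal G=\{\mathrm{HL},\mathrm{AL},\mathrm T\}$. The gold-labeled sample (HL) records $(X,Y)$, the surrogate-labeled sample (AL) records $(X,S)$, and the target sample (T) records $X$. Both labels are binary. Sample $g$ has size $n_g$, expectation operator $\mathbb P_g$ and empirical average $\mathbb P_{g,n}$.

Let $M=\mathbb E_{\rm HL}(Y\mid X)=\mathbb E_{\rm T}(Y\mid X)$ be the gold regression and $Z=\mathbb E_{\rm AL}(S\mid X)$ the population score. Let $w_{\rm HL}$ and $w_{\rm AL}$ be the target-to-source covariate density ratios. The true-positive rate (TPR) at threshold $c$ is
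$$
\tau_1(c)=\theta_1(c)/p_1,\qquad \theta_1(c)=\mathbb P_{\rm T}[M\,\mathbb I\{Z\ge c\}],\qquad p_1=\mathbb P_{\rm T}M .
$$
Replacing $Y$ by $1-Y$ gives the false-positive rate (FPR) $\tau_0(c)$.

For a kernel $K$ and bandwidth $h$, put $K_h(v)=K(v/h)/h$ and
$$a_n=\{n_{\rm HL}^{-1}+(n_{\rm AL}h)^{-1}+n_{\rm T}^{-1}\}^{1/2}.$$
The main theorem of SLZ gives an estimator satisfying
$$
\hat\tau_1(c)-\tau_1(c)=L_n+o_p(a_n),\qquad L_n=\sum_{g\in\mathcal G}\mathbb P_{g,n}\psi_g, \tag{1}
$$
where
$$
\begin{aligned}
\psi_{\rm HL}&=p_1^{-1}w_{\rm HL}(Y-M)\,[\mathbb I\{Z\ge c\}-\tau_1(c)],\\
\psi_{\rm AL}&=p_1^{-1}w_{\rm AL}M\,K_h(Z-c)(S-Z),\\
\psi_{\rm T}&=p_1^{-1}M\,[\mathbb I\{Z\ge c\}-\tau_1(c)].
\end{aligned}
$$
Besides sup-norm rates, it assumes that certain signed measures built from the fitted score have smooth densities (Assumption A.2 below). For a tree ensemble one of these measures is purely atomic, so the assumption fails unless that measure vanishes near $c$. Without the assumption, the SLZ interval can have limiting coverage zero (Proposition B.1).

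Several lines of work address related functionals. The closest to our estimator is Levy and van der Laan (2018). They debias a kernel-smoothed distribution function of the conditional treatment effect, and their remainder involves the squared sup-norm error divided by $h$. We borrow their smoothing device. Park (2024) smooths an indicator for inference on welfare. Munch and Gerds (2026) obtain an $n^{-1/3}$ limit law for sublevel-set probabilities under a high-level remainder condition. Chen and Gao (2025) find minimax rates for upper contour integrals when the regression function itself is sufficiently smooth.

A separate literature studies what can be estimated from error bounds on the learners alone (Balakrishnan, Kennedy and Wasserman 2023; Jin and Syrgkanis 2024; Bonvini et al. 2024). We adopt its formulation, and the product term in our lower bound is familiar from it. Those papers treat pathwise differentiable functionals. To our knowledge, no earlier result determines the learner accuracy that (1) requires.

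**Technical challenge.** A kernel correction detects only the average score error near the threshold. Errors that average to zero are invisible to it, yet they move probability across the threshold. A converse must exploit such errors while keeping $\theta_1$ smooth. It must also show more than a risk bound, because (1) can be unattainable even when the rate $a_n$ is attainable.

**Technical and practical novelty.** Theorem 1 proves (1) without the path condition or sup-norm rates. Theorem 2 characterizes exactly when (1) is attainable. Its proof perturbs the score, the outcome regression and a density ratio together, in a way that leaves $\theta_1$ unchanged but shifts the linear term. Theorem 3 gives simultaneous bands. Theorem 4 gives the minimax risk and a bandwidth rule that attains it with no logarithmic loss.

## 2 Method

**Population Identities.** Fix fitted functions $\hat M,\hat Z,\hat w_{\rm HL},\hat w_{\rm AL}$. For a bounded function $H$, define
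$$
\Psi=\mathbb P_{\rm T}[\hat MH(\hat Z)]+\mathbb P_{\rm HL}[\hat w_{\rm HL}(Y-\hat M)H(\hat Z)]+\mathbb P_{\rm AL}[\hat w_{\rm AL}\hat MK_h(\hat Z-c)(S-\hat Z)].
$$
Write $\delta=\hat Z-Z$ and $D=\hat w_{\rm AL}\hat M-w_{\rm AL}M$. Conditioning on $X$ and changing measure give
$$
\begin{aligned}
\Psi-\mathbb P_{\rm T}[MH(Z)]
={}&\mathbb P_{\rm T}[M\{H(\hat Z)-H(Z)-K_h(\hat Z-c)\delta\}]\\
&-\mathbb P_{\rm HL}[(\hat w_{\rm HL}-w_{\rm HL})(\hat M-M)H(\hat Z)]\\
&-\mathbb P_{\rm AL}[DK_h(\hat Z-c)\delta].
\end{aligned}\tag{2}
$$
SLZ make the *hard* choice $H(z)=\mathbb I\{z\ge c\}$. The *smoothed* choice is $H(z)=\int_{-\infty}^{(z-c)/h}K(v)\,dv$. Then $H'(z)=K_h(z-c)$, so the first line of (2) is a second-order Taylor remainder for every learner. Also, by Fubini's theorem,
$$
\mathbb P_{\rm T}[MH(Z)]=\int K(v)\,\theta_1(c+hv)\,dv=:\theta_{1,h}. \tag{3}
$$

**Cross-fitted Implementation.** Divide each sample into a fixed number $V\ge2$ of equal folds, discarding fewer than $V$ records if needed. Records in fold $k$ are evaluated with functions trained outside fold $k$ of all three samples. Let $\hat\theta_{1,h}$ be $\Psi$ with each $\mathbb P_g$ replaced by $\mathbb P_{g,n}$, and set
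$$
\hat p_1=\mathbb P_{{\rm T},n}\hat M+\mathbb P_{{\rm HL},n}[\hat w_{\rm HL}(Y-\hat M)],\qquad \hat\tau_1(c)=\hat\theta_{1,h}/\hat p_1 .
$$
Form $\hat\psi_g$ from $\psi_g$ by inserting estimates, with $H(\hat Z)$ in place of the indicator. For triples $f=(f_g)$ and $f'=(f'_g)$, write $\langle f,f'\rangle_n=\sum_g n_g^{-1}\mathbb P_{g,n}(f_gf'_g)$. The standard error is the corresponding norm, $\widehat{\rm SE}=\|\hat\psi\|_n$. Unless stated otherwise, $H$ is the smoothed choice.

**FPR and ROC.** The same construction applied to $1-Y$ gives $\hat\tau_0$. When both rates appear, we write $\psi^1(c)$ and $\psi^0(c)$ for their influence terms. The curve ${\rm ROC}(u)=\tau_1(\inf\{t:\tau_0(t)\le u\})$ has slope $\lambda(c)=\tau_1'(c)/\tau_0'(c)$ at $\tau_0(c)$. Put
$$
\hat\lambda(c)=\frac{\hat\tau_1(c+\sqrt{a_n})-\hat\tau_1(c-\sqrt{a_n})}{\hat\tau_0(c+\sqrt{a_n})-\hat\tau_0(c-\sqrt{a_n})},\qquad
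\psi^R=\psi^1-\lambda\psi^0,\qquad \hat\psi^R=\hat\psi^1-\hat\lambda\hat\psi^0 .
$$
On a finite threshold grid $\mathcal C_n$, let $\hat\Sigma$ be the correlation matrix formed from $\langle\hat\psi^R(c),\hat\psi^R(c')\rangle_n$. Let $\hat z$ be the $(1-\alpha)$ quantile of $\|N(0,\hat\Sigma)\|_\infty$.

## 3 Theoretical Results

Throughout, all sample sizes diverge and the law may vary with $n$. Except in Section 3.3, $h$ is deterministic, with $h\to0$ and $n_{\rm AL}h\to\infty$. Assumption A.1 requires bounded weights, bounded score densities near $c$, and Hölder smoothness $s\ge1$ of the univariate function $\theta_1$. The conditions of SLZ give $s=2$.

### 3.1 TPR and FPR at a Fixed Threshold

We state the results for TPR. Those for FPR follow on replacing $Y$ by $1-Y$.

Fix $q\in[2,\infty]$, put $\gamma=1/q$, and let $\|\cdot\|_{g,q}$ be the $L_q(\mathbb P_g)$ norm. Taking maxima over folds, define
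$$
\begin{aligned}
r_S&=\max_{g\in\{\rm T,AL\}}\|\hat Z-Z\|_{g,q},&
r_D&=\|\hat M-M\|_{{\rm AL},q}+\|\hat w_{\rm AL}-w_{\rm AL}\|_{{\rm AL},q},\\
r_Y&=\|\hat M-M\|_{{\rm HL},2},&
r_{\rm HL}&=\|\hat w_{\rm HL}-w_{\rm HL}\|_{{\rm HL},2}.
\end{aligned}
$$
Errors may concentrate near the threshold, so their relevant local sizes are
$$u_S=r_Sh^{-\gamma},\qquad u_D=\min\{1,r_Dh^{-\gamma}\}.$$
The rate conditions are
$$r_Y+r_{\rm HL}+u_D+u_S/h=o_p(1),\tag{4}$$
$$r_{\rm HL}r_Y+u_Su_D=o_p(a_n),\tag{5}$$
$$h^s+u_S^2/h=o_p(a_n).\tag{6}$$

**Theorem 1 (Three-Sample Expansion for Arbitrary Learners).** *Suppose Assumption A.1, (4) and (5) hold.*

*(a) Under (6), the smoothed estimator satisfies (1).*

*(b) Under the path condition A.2, the hard estimator satisfies (1).*

*In either case, if $\sigma_n^2={\rm Var}(L_n)\asymp a_n^2$, then $\widehat{\rm SE}/\sigma_n\to_p1$ and $\{\hat\tau_1(c)-\tau_1(c)\}/\widehat{\rm SE}\Rightarrow N(0,1)$.*

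For kernels supported on $[-1,1]$, part (b) with $q=\infty$ contains Theorem 1 of SLZ. It drops their condition $r_S/(h^2\sqrt{n_{\rm AL}})=o_p(a_n)$.

Part (a) removes the path condition. Suppose, for example, that $n_{\rm AL}ha_n^2=O(1)$ and $n_{\rm AL}h^5\to0$, as holds for their reference bandwidth $h\asymp n_{\rm AL}^{-1/4}$ with comparable samples. Their rate conditions then give $r_S=o_p(h^{3/2})$, so they already imply (4)–(6) with $s=2$.

The table gives the required order of the learner errors when $s=2$, all sample sizes are of order $n$, and all errors have a common order.

| Result | Norm | Path condition | At $h=n^{-1/4}$ | At the best $h$ |
|---|---|---|---|---|
| SLZ, Theorem 1 | $L_\infty$ | needed | $o(n^{-3/8})$ | $o(n^{-3/14})$ |
| Theorem 1(b) | $L_\infty$ | needed | $o(n^{-1/4})$ | $o(n^{-1/5})$ |
| Theorem 1(a) | $L_\infty$ | none | $o(n^{-5/16})$ | $o(n^{-3/10})$ |
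| Theorem 1(a) | $L_2$ | none | $o(n^{-7/16})$ | $o(n^{-2/5})$ |

For general $s$, the last column for part (a) is $o(n^{-(s+1+2\gamma)/(4s+2)})$.

The last two rows cannot be improved. To state this, regard the fitted functions as given. Let $\mathcal M_n$ consist of all laws and fits that satisfy Assumption A.1 and have errors at most $\epsilon_Y,\epsilon_S,\epsilon_{\rm HL},\epsilon_{\rm AL}$, as specified in Assumption A.3. Call (1) *attainable* if some function of the samples and the fits satisfies it with a remainder that is $o_p(a_n)$ uniformly over $\mathcal M_n$. With $\epsilon_D=\epsilon_Y+\epsilon_{\rm AL}$, define
$$
\rho_n=n_{\rm AL}^{-\frac{s}{2s+1}}+\epsilon_{\rm HL}\epsilon_Y+\epsilon_S^{\frac{2s}{s+1+2\gamma}}+\min\Big\{\epsilon_S^{\frac{s}{s+\gamma}},\,(\epsilon_S\epsilon_D)^{\frac{s}{s+2\gamma}}\Big\}. \tag{7}
$$

**Theorem 2 (Necessary and Sufficient Conditions).** *Suppose Assumption A.3 holds.*

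*(a) If $n_{\rm AL}ha_n^2=O(1)$, then (1) is attainable if and only if (4)–(6) hold with $(r_Y,r_S,r_{\rm HL},r_D)$ replaced by $(\epsilon_Y,\epsilon_S,\epsilon_{\rm HL},\epsilon_D)$.*

*(b) If $n_{\rm AL}ha_n^2\to\infty$, then (1) is attainable if and only if $\rho_n=o(a_n)$. In that case the smoothed estimator with bandwidth $\rho_n^{1/s}$ attains it.*

The two cases are exhaustive up to subsequences. In (a), the surrogate sample contributes to the leading variance order. In (b), it does not. Thus the expansion for a known score is attainable exactly when $\rho_n=o(n_{\rm HL}^{-1/2}+n_{\rm T}^{-1/2})$.

### 3.2 Simultaneous ROC Inference

Let $N=\sum_gn_g$ and $\ell=\log(N|\mathcal C_n|)$. Let $v_n^2(c)$ be the variance of $\sum_g\mathbb P_{g,n}\psi^R_g(c)$.

**Theorem 3 (Simultaneous Bands).** *Suppose Assumption A.4 holds, $(h+a_n)\ell^5\to0$, and (4)–(6) hold with their left sides multiplied by $\ell^2$. Then (1) and its FPR analogue hold uniformly on $\mathcal C_n$, with remainder $o_p(a_n/\sqrt\ell)$. If also $\min_{\mathcal C_n}v_n(c)\asymp a_n$, then*
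$$
\Pr\Big\{\big|{\rm ROC}(\hat\tau_0(c))-\hat\tau_1(c)\big|\le\hat z\,\|\hat\psi^R(c)\|_n\ \text{ for all }c\in\mathcal C_n\Big\}\to1-\alpha .
$$
*The same statement holds with $\tau_1(c)$ in place of ${\rm ROC}(\hat\tau_0(c))$ if $\lambda$ and $\hat\lambda$ are set to zero.*

The band extends to every FPR between the extreme values of $\hat\tau_0$ on the grid. Between two neighboring values, use the lower limit from the left and the upper limit from the right. Since ROC is nondecreasing, the coverage event is unchanged.

The pointwise ROC theorem of SLZ additionally assumes that the sup-norm score error is $o_p(a_n)$. Theorem 3 allows it to be polynomially larger than $a_n$.

### 3.3 Bandwidth Choice

The best bandwidth for point estimation depends on the unknown learner errors. The smoothing bias, however, has the known bound $B\|K\|_1h^s$, where $B$ and $h_0$ below are the constants of Assumption A.1. We therefore use the interval-intersection form of Lepski's method (Lepski 1990; Goldenshluger and Nemirovski 1997), with widths set by the bias instead of the noise.

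For $h\in\{2^{-i}h_0:i\ge0\}\cap[n_{\rm AL}^{-1},h_0]$, form the closed interval $\hat\theta_{1,h}\pm\Gamma h^s$, where $\Gamma=B\|K\|_1+1$. Let $\hat h$ be the smallest grid value such that the intervals at all $h\ge\hat h$ share a point. Let $\tilde\theta$ be $\hat\theta_{1,\hat h}$ truncated to $[0,1]$, and put $\tilde\tau=\tilde\theta/\max\{\hat p_1,1/B\}$.

**Theorem 4 (Minimax Risk and Adaptation).** *Under Assumption A.3,*
$$
\inf_{\hat\tau}\sup_{\mathcal M_n}\mathbb E|\hat\tau-\tau_1(c)|\ \asymp\ \sup_{\mathcal M_n}\mathbb E|\tilde\tau-\tau_1(c)|\ \asymp\ n_{\rm HL}^{-1/2}+n_{\rm T}^{-1/2}+\rho_n .
$$

The estimator $\tilde\tau$ uses neither $q$ nor any of the four radii. With $s=2$, comparable samples and a common radius $\epsilon$, the risk is $n^{-2/5}+\epsilon^{4/3}$ for sup-norm errors and $n^{-2/5}+\epsilon$ for $L_2$ errors.

## 4 Discussion

Conditions (4)–(6) and the rate (7) describe what error bounds on the learners can guarantee for a thresholded score. Faster rates, including some allowed by Theorem 1(b), need additional information about the learner or the regression function.

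The lower bounds are worst-case statements for a fixed threshold, and we do not claim that the ROC bands have optimal width. The smoothness $s$ is taken as known. The intervals use a deterministic bandwidth, and $\hat h$ is analyzed only for point estimation. Finite-sample performance is not studied here.

## Appendix A. Formal Assumptions

Fix $B\ge2$, $s\ge1$ and $h_0>0$ with $\mathcal U=[c-2h_0,c+2h_0]\subset(0,1)$. Put $j=\lceil s\rceil$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or on the law.

**Assumption A.1 (Basic Conditions).**

(a) The samples are mutually independent and each is i.i.d. The density ratios exist and are at most $B$, and $p_1\ge1/B$. The four fitted functions are bounded in absolute value by $B$, which truncation can enforce.

(b) Under $\mathbb P_{\rm T}$ and $\mathbb P_{\rm AL}$, the score $Z$ has density at most $B$ on $\mathcal U$. For $t,t'\in\mathcal U$,
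$$|\theta_1^{(j-1)}(t)-\theta_1^{(j-1)}(t')|\le B|t-t'|^{s-j+1}.$$

(c) $K$ is a fixed symmetric Lipschitz function on $\mathbb R$ that vanishes outside $[-1,1]$. It satisfies $\int K=1$ and $\int v^iK(v)\,dv=0$ for integers $1\le i<s$.

**Assumption A.2 (Path Condition from SLZ; used only in Theorem 1(b)).** For each fold and each $v\in[0,1]$, the signed measure $E\mapsto\mathbb P_{\rm T}[M\delta\,\mathbb I\{Z+v\delta\in E\}]$ has a density $\mu_v$ on $\mathcal U$. The map $v\mapsto\mathbb P_{\rm T}[M\mathbb I\{Z+v\delta\ge c\}]$ is absolutely continuous with derivative $\mu_v(c)$. For some $r$ with $r^2+h^2r=o_p(a_n)$, the following derivatives exist and satisfy
$$\sup_v|\partial_v\mu_v(c)|=O_p(r^2),\qquad \sup_{\mathcal U}|\mu_1''|=O_p(r).$$
SLZ take $r$ to be the $L_2$ score error.

**Assumption A.3 (The Class $\mathcal M_n$).** The covariate space is $[0,1]^2$. The class contains all laws and nonrandom fits that satisfy A.1 and
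$$
\max\{r_Y,\|\hat M-M\|_{{\rm AL},q}\}\le\epsilon_Y,\quad r_S\le\epsilon_S,\quad r_{\rm HL}\le\epsilon_{\rm HL},\quad \|\hat w_{\rm AL}-w_{\rm AL}\|_{{\rm AL},q}\le\epsilon_{\rm AL}.
$$
The radii tend to zero, and
$$\epsilon_Y\ge n_{\rm HL}^{-1/2},\qquad \min\{\epsilon_{\rm HL},\epsilon_{\rm AL}\}\ge n_{\rm T}^{-1/2},\qquad \epsilon_S\ge n_{\rm AL}^{-(s+\gamma)/(2s+1)} .$$
These floors and the choice of covariate space are used only for lower bounds. For $q=2$, every floor is a parametric rate.

**Assumption A.4 (ROC Conditions).** The deterministic grid $\mathcal C_n$ lies in a fixed compact interval $\mathcal C$. Assumption A.1 holds with $s\ge2$ at every $c\in\mathcal C$, for both $Y$ and $1-Y$. Within distance $2h_0$ of $\mathcal C$, we have $\tau_0'\le-1/B$.

## Appendix B. Additional Theoretical Results

Let $P_0$ be the law under which $X=(U,W)$ is uniform on $[0,1]^2$ in all three populations, $M=1/2$ and $Z=U$. Under $P_0$, $\tau_1(c)=1-c$.

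**Proposition B.1 (Failure of the Hard Estimator).** *Take $P_0$, $s=2$, $n_g=n$, $h=n^{-2/9}$ and $d=n^{-3/8}$. Let $\hat Z=c$ when $|U-c|\le d$ and $\hat Z=U$ otherwise, and let the other fits be exact. All the rate conditions in Theorem 1 of SLZ hold. The coverage of the hard Wald interval tends to zero, while that of the smoothed interval tends to its nominal level.*

*Proof.* Here $\sigma_n\asymp a_n\asymp n^{-7/18}$, and the sup-norm score error is $d=o(h)$. Each of $d/(h^2\sqrt n)$, $d^2+h^2d$ and $h^2+d^2/h$ is $o(a_n)$. This verifies the SLZ rate conditions and (4)–(6), so Theorem 1(a) covers the smoothed interval.

Since $\mathbb E_{\rm AL}(S\mid\hat Z)=\hat Z$, the AL correction has mean zero. The hard numerator therefore has mean $\theta_1(c)+d/2$ and standard deviation $O(a_n)$. Also $\hat p_1=1/2+O_p(n^{-1/2})$. The error of the hard estimator is thus $d+O_p(a_n)$, while its standard error is $O_p(a_n)$. Finally, $d/a_n\to\infty$. ∎

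## Appendix C. Proofs

### C.1 Probability Tools and a Localization Lemma

We use the following published facts. In the last three, $m\ge3$, and $G,G'$ are centered Gaussian vectors in $\mathbb R^m$ with unit variances.

- **(T1)** Consider $m\ge2$ sums of independent centered terms. If the terms are bounded by $A$ and each sum has variance at most $v^2$, the largest absolute sum is $O_p(v\sqrt{\log m}+A\log m)$. This is Bernstein's inequality with a union bound.
- **(T2)** Suppose a sum of $N$ independent centered vectors, with entries bounded by $A$, has the covariance of $G$. Its probabilities of rectangles differ from those of $G$ by at most $C\{A^2\log^7(mN)\}^{1/6}$ (Chernozhukov, Chetverikov and Kato 2017, Proposition 2.1).
- **(T3)** $\sup_t\Pr(t<\|G\|_\infty\le t+\varepsilon)\le C\varepsilon\sqrt{\log m}$ (Nazarov's inequality; ibid., Lemma A.1).
- **(T4)** If the covariances of $G$ and $G'$ differ entrywise by at most $\Delta$, the distribution functions of $\|G\|_\infty$ and $\|G'\|_\infty$ differ by at most $C\Delta^{1/3}\{1\vee\log(m/\Delta)\}^{2/3}$ (Chernozhukov, Chetverikov and Kato 2015, Theorem 2).

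Put $f_g=p_1\psi_g$. Let $\hat f_g$ be the same expression with the fitted functions and $H(\hat Z)$ inserted, but with the true $\tau_1(c)$ retained. Then
$$
\hat p_1\{\hat\tau_1(c)-\tau_1(c)\}=\sum_g\mathbb P_{g,n}\hat f_g,\qquad (|f_g|+|\hat f_g|)/n_g\le Ca_n^2. \tag{8}
$$

**Lemma C.1 (Localization).** *Suppose A.1 holds, the fits are fixed, and $u_S\le h\le h_0$. For either choice of $H$,*
$$
\begin{aligned}
&\|\hat f_g-f_g\|_{g,2}\lesssim r_Y+r_{\rm HL}+\sqrt h\qquad(g={\rm HL},{\rm T}),\\
&\|\hat f_{\rm AL}-f_{\rm AL}\|_{{\rm AL},2}\lesssim h^{-1/2}(u_D+u_S/h),\qquad \|f_{\rm AL}\|_{{\rm AL},2}\lesssim h^{-1/2},
\end{aligned}
$$
*and the last two lines of (2) are $O(r_{\rm HL}r_Y+u_Su_D)$. For the smoothed choice,*
$$
|\Psi-\theta_{1,h}|\lesssim u_S^2/h+r_{\rm HL}r_Y+u_Su_D,\qquad |\theta_{1,h}-\theta_1(c)|\le B\|K\|_1h^s .
$$

*Proof.* Let $A=\{|Z-c|\le2h\}\cup\{|\delta|>h\}$ and $g\in\{{\rm T},{\rm AL}\}$. For $q<\infty$, Markov's inequality gives
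$$\mathbb P_g(|\delta|>h)\le(r_S/h)^q=h(u_S/h)^q\le h.$$
For $q=\infty$ this probability is zero. Hence $\mathbb P_g(A)\le(4B+1)h$.

Hölder's inequality gives $\|F\mathbb I_A\|_{g,2}\lesssim h^{1/2-\gamma}\|F\|_{g,q}$ for every $F$. Since $D$ is also bounded,
$$
\|\delta\mathbb I_A\|_{g,2}\lesssim\sqrt h\,u_S,\qquad \|D\mathbb I_A\|_{{\rm AL},2}\lesssim\sqrt h\,u_D. \tag{9}
$$

Outside $A$, the scores $Z$ and $\hat Z$ lie on the same side of $[c-h,c+h]$. There the kernel vanishes at both scores, and $H(\hat Z)=H(Z)=\mathbb I\{Z\ge c\}$. Therefore
$$
\begin{aligned}
|\hat f_{\rm T}-f_{\rm T}|&\lesssim|\hat M-M|+\mathbb I_A,\\
|\hat f_{\rm HL}-f_{\rm HL}|&\lesssim|\hat M-M|+|\hat w_{\rm HL}-w_{\rm HL}|+w_{\rm HL}\mathbb I_A,\\
|\hat f_{\rm AL}-f_{\rm AL}|&\lesssim(|D|/h+|\delta|/h^2)\mathbb I_A,
\end{aligned}
$$
and $|f_{\rm AL}|\lesssim\mathbb I_A/h$. The norm bounds follow from (9), from $\|\hat M-M\|_{{\rm T},2}\le\sqrt B\,r_Y$, and from $\mathbb P_{\rm HL}(w_{\rm HL}^2\mathbb I_A)\le B\,\mathbb P_{\rm T}(A)$.

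Cauchy–Schwarz and (9) bound the last two lines of (2). For the smoothed choice, the integrand in the first line is at most $Ch^{-2}\delta^2\mathbb I_A$ in absolute value, so that line is $O(u_S^2/h)$. The final bound follows by Taylor expansion of $\theta_1$ in (3). ∎

We also record a consequence of (7). Let $u_S(b)$ and $u_D(b)$ be the local errors computed from the radii at bandwidth $b$. For $\rho_n^{1/s}\le b\le h_0$,
$$
\max\{u_S(b)^2/b,\ u_S(b)u_D(b),\ (n_{\rm AL}b)^{-1/2}\}\le\rho_n,\qquad u_S(b)\le b. \tag{10}
$$
Indeed, each quantity in the maximum is nonincreasing in $b$, and it equals $b^s$ when $b^s$ is the corresponding term of (7). The second claim follows from $u_S(b)^2\le b\rho_n\le b^{s+1}\le b^2$.

### C.2 Proof of Theorem 1

**Step 1: Expand the estimator.** Condition on the training data for one fold. By (4), Lemma C.1 applies with probability tending to one. The conditional bias of that fold's prevalence estimate is
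$$-\mathbb P_{\rm HL}[(\hat w_{\rm HL}-w_{\rm HL})(\hat M-M)].$$
Its summands are bounded, so $\hat p_1-p_1=O_p(r_{\rm HL}r_Y+a_n)$.

The $f_g$ have mean zero. Lemma C.1 and the last display thus bound the conditional mean and variance of the fold's contribution to $\sum_g\mathbb P_{g,n}(\hat f_g-f_g)$. Apply Chebyshev's inequality and add the $V$ folds. For the smoothed estimator, (8) gives
$$
\begin{aligned}
\hat p_1\{\hat\tau_1(c)-\tau_1(c)\}-p_1L_n=O_p\Big\{&h^s+u_S^2/h+r_{\rm HL}r_Y+u_Su_D\\
&+(r_Y+r_{\rm HL}+\sqrt h)a_n+\frac{u_D+u_S/h}{\sqrt{n_{\rm AL}h}}\Big\}.
\end{aligned}\tag{11}
$$
This is $o_p(a_n)$ by (4)–(6). Since $L_n=O_p(a_n)$ and $\hat p_1/p_1\to_p1$, part (a) follows.

For the hard estimator, $\mathbb P_{\rm T}[MH(Z)]=\theta_1(c)$. By A.2 and the symmetry of $K$, the first line of (2) is
$$\int_0^1\mu_v(c)\,dv-\int K_h(t-c)\mu_1(t)\,dt=O_p(r^2+h^2r),$$
as in SLZ. This replaces $h^s+u_S^2/h$ in (11) and proves (b).

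**Step 2: Studentize.** By (8), the summands of $L_n/\sigma_n$ are $O(a_n)=o(1)$, so the Lindeberg theorem applies. The quantity $\|\psi\|_n^2$ has mean $\sigma_n^2$. Its summands are nonnegative and $O(a_n^4)$, so its variance is $O(a_n^6)$.

Lemma C.1 and the conditional Markov inequality give $\|\hat f-f\|_n=o_p(a_n)$. Consistency of $\hat p_1$ and $\hat\tau_1(c)$ then gives $\|\hat\psi-\psi\|_n=o_p(a_n)$. Hence $\widehat{\rm SE}/\sigma_n\to_p1$. ∎

### C.3 Auxiliary Lemmas for the Lower Bounds

Fix the fits $\hat Z=U$, $\hat M=1/2$ and $\hat w_{\rm HL}=\hat w_{\rm AL}=1$. Call a law *admissible* if it belongs to $\mathcal M_n$ with these fits. Write $\tau(P)$ and $L^P$ for $\tau_1(c)$ and $L_n$ computed from $P$. Components of a law that are not specified below are those of $P_0$.

**Hidden signs.** We use a random-sign mixture of the kind in Robins et al. (2009). A *signed law* $Q$ specifies its covariate densities and regressions as functions of $(U,\xi)$, with densities taken relative to the uniform law on $[0,1]\times\{-1,1\}$. Its *average* $\bar Q$ is obtained by averaging the density of each record over $\xi$.

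To realize $Q$ on $[0,1]^2$, divide the range of $W$ into $N^3$ equal cells. For $\omega\in\{-1,1\}^{N^3}$, set $\xi=\omega_i$ on the left half of cell $i$ and $\xi=-\omega_i$ on its right half. Call the resulting law $Q_\omega$. The distribution of $(U,\xi,\text{label})$ does not depend on $\omega$. Neither do admissibility and the value $\tau(Q)$.

When the $N$ records occupy distinct cells, their signs are independent under uniform $\omega$. The mixture density of the data then equals the density under $\bar Q$. A collision has $\bar Q$-probability at most $1/N$, so
$$
\text{the mixture is within total variation }1/N\text{ of the data law under }\bar Q. \tag{12}
$$

**A bump function.** Fix $\phi\in C_c^\infty(-1,1)$ with
$$\phi(0)=1,\qquad\phi'(0)=-1,\qquad\int K\phi>0,\qquad\int K'\phi^2>0 .$$
Such a function exists. Since $K'>0$ on a set of positive measure, the last inequality defines a nonempty open subset of $L_2(-1,1)$ that is symmetric under $\phi\mapsto-\phi$. Its intersection with $\{\int K\phi>0\}$ is therefore nonempty and open. Test functions satisfying the first two conditions are dense in $L_2(-1,1)$.

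Write $\|m\|_{(j)}=\max_{0\le i\le j}\|m^{(i)}\|_\infty$. Below, $b\le h_0$, and $\kappa>0$ is a sufficiently small fixed constant. The constants in the next two lemmas do not depend on $\kappa$.

**Lemma C.2 (Warping the Score).** *For smooth $m$ supported in $[-1,1]$ with $\|m\|_\infty\le1$, let $P[b,m]$ have score $Z=U+b\,m((U-c)/b)$. The $\chi^2$ divergence of one AL record from its law under $P_0$ is at most $Cb^3\|m\|_\infty^2$. If*
$$\|m\|_{(j)}\le\kappa b^{s-1}\quad\text{and}\quad b^{1+\gamma}\|m\|_\infty\le\kappa\epsilon_S,$$
*then $P[b,m]$ is admissible and $|\tau(P[b,m])-\tau(P_0)|\ge b|m(0)|/2$.*

*Proof.* The divergence is $\mathbb E[(Z-U)^2/\{U(1-U)\}]$, which gives the first claim.

Write the inverse of $x\mapsto x+m(x)$ as $y\mapsto y-\tilde m(y)$. Then $\tilde m(y)=m(y-\tilde m(y))$. Repeated differentiation gives $\|\tilde m\|_{(j)}\le C\|m\|_{(j)}$. Also $|\tilde m(0)-m(0)|\le\|m'\|_\infty|\tilde m(0)|$, so $|\tilde m(0)|\ge|m(0)|/2$.

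Now $p_1=1/2$ and
$$\theta_1(t)=\tfrac12\{1-t+b\,\tilde m((t-c)/b)\},$$
which gives the separation. The perturbation of $\theta_1$ has Hölder constant at most $Cb^{1-s}\|\tilde m\|_{(j)}\le C\kappa$. The score density is at most $1+C\kappa$, and $r_S\le2b^{1+\gamma}\|m\|_\infty$. Thus the law is admissible. ∎

**Lemma C.3 (Splitting the Score).** *For $\zeta,\beta,\eta\in[0,\kappa]$, put $J=\mathbb I\{|U-c|\le b\}$ and $e=\eta(\xi-2\zeta)$. Let $Q[b,\zeta,\beta,\eta]$ have $M=\frac12+\zeta\xi J$, AL covariate density $1-\beta\xi J$, and score defined by*
$$U=Z-b\,e\,\phi((Z-c)/b).$$
*Under this law $p_1=1/2$ and $\theta_1(t)=(1-t)/2$. It is admissible if*
$$
\zeta b^\gamma\le\kappa\epsilon_Y,\qquad\beta b^\gamma\le\kappa\epsilon_{\rm AL},\qquad\eta b^{1+\gamma}\le\kappa\epsilon_S. \tag{13}
$$
*Its average is $P[b,m]$ for a function $m$ satisfying*
$$
\|m\|_{(j)}\asymp-m(0)\asymp-\int Km\asymp\eta(\zeta+\beta+\eta). \tag{14}
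$$

*Proof.* For each sign, the map $Z\mapsto U$ is increasing, has derivative $1+O(\kappa)$, and maps $[c-b,c+b]$ onto itself. Write $\mathbb E_\xi$ for the average over a fair sign. Then $p_1=1/2$ and
$$
\theta_1(t)=\tfrac12(1-t)+b\,\phi((t-c)/b)\,\mathbb E_\xi[(\tfrac12+\zeta\xi)e]=\tfrac12(1-t),
$$
because $\mathbb E_\xi[(\frac12+\zeta\xi)(\xi-2\zeta)]=0$.

The score densities and density ratios are at most $2$. The errors in $M$, $w_{\rm AL}$ and $Z$ are at most $C\zeta b^\gamma$, $C\beta b^\gamma$ and $C\eta b^{1+\gamma}$. This proves admissibility.

Put $x=(U-c)/b$ and $y=(Z-c)/b$, so that $y=x+e\phi(y)$. By the implicit function theorem, $y$ is smooth in $(x,e)$ for small $e$, and $y=x$ when $|x|\ge1$. Taylor's formula in $e$ gives
$$y-x=e\phi(x)+e^2\phi(x)\phi'(x)+O(|e|^3),$$
with the remainder measured in $\|\cdot\|_{(j)}$.

Averaging over $\xi$ restores the uniform covariate laws and the regression $M=1/2$. The averaged surrogate regression is $U+b\,m(x)$, where
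$$
m=\mathbb E_\xi[(1-\beta\xi)(y-x)]=-\eta(2\zeta+\beta)\phi+\eta^2(1+4\zeta^2+4\zeta\beta)\phi\phi'+O(\eta^3).
$$
We have $\phi(0)\phi'(0)=-1$ and $\int K\phi\phi'=-\frac12\int K'\phi^2<0$. The two leading terms therefore have the same sign, both at zero and after integration against $K$. For small $\kappa$ this gives (14). ∎

**Lemma C.4 (Indistinguishable Pairs).** *For large $n$ and each of the last three terms of (7), there is a signed law $Q$ such that $Q$ and $\bar Q$ are admissible and $|\tau(Q)-\tau(\bar Q)|$ is at least a constant multiple of that term.*

*Proof.* For the product term, put $\zeta=\kappa\epsilon_Y$ and $\beta=\kappa\epsilon_{\rm HL}$. Take HL covariate density $1-\beta\xi$ and
$$M=\tfrac12+\zeta(\xi+\beta)(U-\tfrac12).$$
Since $\mathbb E_\xi[(1-\beta\xi)(\xi+\beta)]=0$, the average is $P_0$. Also $p_1=1/2$ and $\theta_1(t)=\frac12(1-t)(1+\zeta\beta t)$. The law is admissible, and the separation is $\zeta\beta c(1-c)$.

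For the other two terms, let $b$ solve $b^s=u_S(b)^2/b+u_S(b)u_D(b)$. Then $b\to0$ and $u_S(b)\le b$. By the reasoning for (10), $b^s$ is at least as large as both terms. Take $Q[b,\zeta,\beta,\eta]$ with
$$
\zeta=\kappa\min\{1,\epsilon_Yb^{-\gamma}\},\quad\beta=\kappa\min\{1,\epsilon_{\rm AL}b^{-\gamma}\},\quad\eta=\kappa\min\{1,u_S(b)/b\}. \tag{15}
$$
These values satisfy (13), and
$$\kappa^2b^{s-1}\le\eta(\zeta+\beta+\eta)\le2\kappa^2b^{s-1}.$$
By (14), $\|m\|_{(j)}\le C\kappa^2b^{s-1}$ and $b^{1+\gamma}\|m\|_\infty\le C\kappa\eta b^{1+\gamma}\le C\kappa^2\epsilon_S$. For small $\kappa$, Lemma C.2 shows that $\bar Q$ is admissible. It also shows that $\tau(\bar Q)$ differs from $\tau(P_0)=\tau(Q)$ by at least a constant multiple of $b^s$. ∎

**Lemma C.5 (Consequences of Attainability).** *Let $P$ be an admissible law with uniform covariates and regressions depending only on $U$. Let $Q$ be an admissible signed law with covariate densities at most $2$. Both may vary with $n$. Suppose $\sum_gn_g\chi^2(\bar Q_g\|P_g)=O(1)$. If (1) is attainable, then*
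$$
\tau(Q)-\tau(P)-\mathbb E_{\bar Q}L^P=o(a_n),\qquad {\rm Var}_Q(L^Q-L^P)=o(a_n^2).
$$

*Proof.* Let $\hat\tau$ attain (1). The likelihood ratio of the data under $\bar Q$ to that under $P$ has bounded second moment. By Cauchy–Schwarz and (12), events whose $P$-probability vanishes also have vanishing probability under the mixture. Thus $\hat\tau-\tau(P)-L^P=o_p(a_n)$ under the joint law of $\omega$ and the data.

Uniformity gives $\hat\tau-\tau(Q)-L^{Q_\omega}=o_p(a_n)$ under the same joint law. Subtracting,
$$T_n=\{\tau(Q)-\tau(P)+L^Q-L^P\}/a_n\to_p0 .$$
The law of $T_n$ does not depend on $\omega$.

Under $Q$, the variable $T_n-\mathbb ET_n$ is a sum of independent centered terms of size $O(a_n)$ with total variance $O(1)$. Its fourth moment is therefore bounded. It is then tight, so $T_n\to_p0$ forces $\mathbb ET_n$ to be bounded. Hence $\mathbb ET_n^4=O(1)$, and uniform integrability gives $\mathbb ET_n^2\to0$. Since $\mathbb E_QL^Q=0$ and $\mathbb E_QL^P=\mathbb E_{\bar Q}L^P$, both claims follow. ∎

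### C.4 Proof of Theorem 2

**Step 1: Establish sufficiency.** Theorem 1 holds along every sequence of laws and fits, so its remainder is uniform over $\mathcal M_n$. This proves sufficiency in (a).

For (b), apply (11) at bandwidth $h'=\rho_n^{1/s}$. By (10), its right side is $O_p(\rho_n)+o_p(a_n)=o_p(a_n)$. The AL terms of $L_n$ at bandwidths $h$ and $h'$ are both $o_p(a_n)$. The other two terms do not involve the bandwidth, so (1) holds.

In the remaining steps, assume that (1) is attainable.

**Step 2: Show that $\rho_n=o(a_n)$.** Apply Lemma C.5 to the pairs of Lemma C.4, with $P=\bar Q$. Since $\mathbb E_PL^P=0$, the last three terms of (7) are $o(a_n)$.

For the first term, put $h_*=n_{\rm AL}^{-1/(2s+1)}$ and fix $\vartheta\in(0,1]$. Take $P=P_0$ and
$$
Q=P[b,m],\qquad b=\vartheta h_*,\qquad m=\kappa b^{s-1}\phi/\|\phi\|_{(j)}. \tag{16}
$$
By Lemma C.2 and the floor on $\epsilon_S$, this law is admissible. It satisfies $|\tau(Q)-\tau(P_0)|\gtrsim\vartheta^sh_*^s$, and its AL divergence satisfies $n_{\rm AL}\chi^2\lesssim\vartheta^{2s+1}$. Only the AL law has changed, so Cauchy–Schwarz gives
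$$|\mathbb E_QL^{P_0}|\le\{{\rm Var}_{P_0}(\psi_{\rm AL})\,\chi^2\}^{1/2}\lesssim\vartheta^{s+1/2}a_n.$$
Lemma C.5 yields $\limsup h_*^s/a_n\le C\sqrt\vartheta$. Letting $\vartheta\downarrow0$ gives $h_*^s=o(a_n)$. This completes (b).

**Step 3: Compare the means.** Now suppose $n_{\rm AL}ha_n^2=O(1)$. Since $h_*^s=(n_{\rm AL}h_*)^{-1/2}$, Step 2 implies $h=o(h_*)$. Hence $h^s=o(a_n)$.

Take $P=P_0$ and $Q=Q[h,\zeta,\beta,\eta]$, with parameters no larger than the values $\bar\zeta,\bar\beta,\bar\eta$ given by (15) at $b=h$. Put $\Lambda=h\eta(\zeta+\beta+\eta)$. By Lemmas C.2 and C.3, $Q$ is admissible and
$$
\tau(Q)=\tau(P_0),\qquad \mathbb E_{\bar Q}L^{P_0}=h\int Km\asymp-\Lambda,\qquad n_{\rm AL}\chi^2\lesssim n_{\rm AL}h\Lambda^2 .
$$
Whenever $\Lambda\le a_n$, Lemma C.5 applies and gives $\Lambda=o(a_n)$.

Let $\bar\Lambda$ be the value of $\Lambda$ at $(\bar\zeta,\bar\beta,\bar\eta)$. By lowering $\eta$ we can arrange $\Lambda=\min\{\bar\Lambda,a_n\}$. This minimum is therefore $o(a_n)$, which means $\bar\Lambda=o(a_n)$.

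**Step 4: Compare the variances.** Lemma C.5 now applies to all the parameter values in Step 3. Conditioning on the covariates gives
$$
{\rm Var}_Q(L^Q-L^{P_0})\ge\frac1{n_{\rm AL}}\,\mathbb E_{Q,\rm AL}\Big[Z(1-Z)\{2w_{\rm AL}MK_h(Z-c)-K_h(U-c)\}^2\Big].
$$
Set one parameter at its largest value and the other two at zero. For $\zeta$ and $\beta$, the right side is at least a constant times $\bar\zeta^2/(n_{\rm AL}h)$ and $\bar\beta^2/(n_{\rm AL}h)$, respectively.

For $\eta$ we have $e=\pm\bar\eta$. Since $K$ is Lipschitz, dominated convergence gives
$$e^{-2}\int\{K(y(x,e))-K(x)\}^2dx\to\int (K')^2\phi^2\qquad(e\to0).$$
The limit is positive because $\int K'\phi^2>0$. For small $\kappa$, the variance is thus at least a constant times $\bar\eta^2/(n_{\rm AL}h)$.

Each variance is $o(a_n^2)$, so $\bar\zeta,\bar\beta,\bar\eta\to0$. Hence $u_D+u_S/h\to0$, which gives (4). It follows that $u_S^2/h+u_Su_D\asymp\bar\Lambda=o(a_n)$. Together with $h^s+\epsilon_{\rm HL}\epsilon_Y=o(a_n)$, this gives (5) and (6). ∎

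### C.5 Proof of Theorem 3

Put $e_n=\sqrt h+r_Y+r_{\rm HL}+u_D+u_S/h$, so that $e_n=o_p(\ell^{-2})$. All bounds below are uniform over the grid.

**Step 1: Make the expansion uniform.** Lemma C.1 holds with common constants at all grid points and, for large $n$, at their shifts by $\pm\sqrt{a_n}$. In the proof of (11), replace Chebyshev's inequality by (T1), using the envelope in (8). The remainder in (1), for TPR and for FPR, is
$$o_p(a_n\ell^{-2})+O_p(a_ne_n\sqrt\ell+a_n^2\ell)=o_p(a_n/\sqrt\ell).$$
Another use of (T1) gives $\hat\tau_y-\tau_y=O_p(a_n\sqrt\ell)$ for $y=0,1$.

**Step 2: Linearize the ROC curve.** The $\theta_y$ are bounded and $s\ge2$, so the derivatives $\tau_y'$ are bounded and Lipschitz near $\mathcal C$. Since $|\tau_0'|\ge1/B$, the difference quotients give $\hat\lambda-\lambda=O_p(\sqrt{a_n\ell})$. The function ${\rm ROC}=\tau_1\circ\tau_0^{-1}$ also has a Lipschitz derivative on the corresponding range. Therefore
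$$
\begin{aligned}
\hat\tau_1-{\rm ROC}(\hat\tau_0)&=(\hat\tau_1-\tau_1)-\lambda(\hat\tau_0-\tau_0)+O_p(a_n^2\ell)\\
&=\sum_g\mathbb P_{g,n}\psi^R_g+o_p(a_n/\sqrt\ell).
\end{aligned}
$$

**Step 3: Estimate the covariance.** The summands of $\|\hat f-f\|_n^2$ are nonnegative and $O(a_n^4)$. Within a fold, their conditional means total $O(a_n^2e_n^2)$. By (T1), $\|\hat f-f\|_n^2=O_p(a_n^2e_n^2+a_n^4\ell)$. Likewise $\|f\|_n=O_p(a_n)$. Inserting the estimated prevalences, rates and slope gives
$$\|\hat\psi^R-\psi^R\|_n=O_p\{a_n(e_n+\sqrt{a_n\ell})\}=o_p(a_n\ell^{-2}).$$

By (T1) again, the inner products $\langle\psi^R(c),\psi^R(c')\rangle_n$ differ from their means by $O_p(a_n^3\sqrt\ell+a_n^4\ell)$. Let $\Sigma$ be the correlation matrix of the linear terms. We conclude that
$$\max_c\big|\|\hat\psi^R(c)\|_n/v_n(c)-1\big|+\max_{c,c'}|\hat\Sigma_{cc'}-\Sigma_{cc'}|=o_p(\ell^{-2}).$$

**Step 4: Approximate the maximum.** By Steps 2 and 3, the largest absolute studentized error differs from the largest absolute standardized linear term by $o_p(\ell^{-1/2})$. Let $F_n$ be the distribution function of $\|N(0,\Sigma)\|_\infty$, repeating coordinates if there are fewer than three.

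Apply (T2) with $A=Ca_n$, noting that $a_n^2\ell^7\to0$, and then apply (T3). The distribution function of the largest studentized error is uniformly within $o(1)$ of $F_n$. By (T4), for each small fixed $\varepsilon>0$, the value $\hat z$ lies between the $(1-\alpha\pm\varepsilon)$ quantiles of $F_n$ with probability tending to one. Since $F_n$ is continuous, the coverage tends to $1-\alpha$. For TPR, omit Step 2. ∎

### C.6 Proof of Theorem 4

Write $R_n=n_{\rm HL}^{-1/2}+n_{\rm T}^{-1/2}+\rho_n$.

**Step 1: Prove the lower bound.** Suppose $P$ and $Q$ are admissible and $\sum_gn_g\chi^2(\bar Q_g\|P_g)=O(1)$. By (12), the total variation distance between the data law under $P$ and the mixture stays away from one. Le Cam's two-point bound then gives minimax risk $\gtrsim|\tau(Q)-\tau(P)|$.

Lemma C.4, together with (16) at $\vartheta=1$, supplies every term of $\rho_n$. For the remaining two terms, compare $P_0$ with each of the following laws:

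- the law with $M=\frac12+\kappa n_{\rm HL}^{-1/2}(U-\frac12)$;
- the law with target density $1+\kappa n_{\rm T}^{-1/2}(U-\frac12)$.

Both are admissible by the floors in A.3, and both have bounded total divergence from $P_0$. They shift the TPR by $\kappa c(1-c)n_{\rm HL}^{-1/2}$ and $\frac12\kappa c(1-c)n_{\rm T}^{-1/2}$, respectively.

**Step 2: Prove the upper bound.** Let $\bar h$ be the smallest grid value that is at least $R_n^{1/s}$. For large $n$ it exists, and $\bar h\le2R_n^{1/s}$. Put $E_h=|\hat\theta_{1,h}-\theta_{1,h}|$. By Lemma C.1 and (10), $\mathbb EE_h^2\lesssim R_n^2$ for every grid value $h\ge\bar h$.

Let $h^\dagger$ be the smallest grid value at least $\bar h$ such that $E_h\le h^s$ for all $h\ge h^\dagger$. If it exists, all intervals at $h\ge h^\dagger$ contain $\theta_1(c)$. Then $\hat h\le h^\dagger$, and the intervals at $\hat h$ and $h^\dagger$ intersect. Hence $|\tilde\theta-\theta_1(c)|\le3\Gamma(h^\dagger)^s$.

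If $h^\dagger>\bar h$, then $E_h>h^s$ at $h=h^\dagger/2$. If $h^\dagger$ does not exist, then $E_h>h^s$ at $h=h_0$, and the error is at most $1\lesssim h_0^s$. In every case,
$$|\tilde\theta-\theta_1(c)|\lesssim\bar h^s+\sum_{h\ge\bar h}h^s\,\mathbb I\{E_h>h^s\}.$$
Markov's inequality and summation over the geometric grid give
$$\mathbb E|\tilde\theta-\theta_1(c)|\lesssim\bar h^s+\sum_{h\ge\bar h}R_n^2h^{-s}\lesssim R_n .$$
Finally, $|\tilde\tau-\tau_1(c)|\le B\{|\tilde\theta-\theta_1(c)|+|\hat p_1-p_1|\}$, and
$$\mathbb E|\hat p_1-p_1|\lesssim\epsilon_{\rm HL}\epsilon_Y+n_{\rm HL}^{-1/2}+n_{\rm T}^{-1/2}\le R_n.$$
These bounds are uniform over $\mathcal M_n$. ∎
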